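# Detecting Monotone Tilts of Product Distributions: Optimal Sample Complexity and Sublinear Uniformity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many samples are needed to distinguish a known product distribution from an unknown monotone reweighting of it. For the uniform distribution on $\{0,1\}^n$, this is the problem of testing uniformity of a monotone distribution, introduced by Rubinfeld and Servedio in 2005. The known bounds were $O(n/\varepsilon^2)$ at total variation distance $\varepsilon$ and $\Omega(n/\log^2 n)$ at constant distance. We prove that the answer is $\Theta(n/(\varepsilon^2\log^2 n))$ for all $\varepsilon\le 1-1/n$. At constant distance, the sample size is therefore sublinear in the dimension. The same rate holds on grids, on $[0,1]^n$ and in Gaussian space. More generally, for every product distribution on $\mathbb R^n$ we find an explicit effective dimension $\Psi$ such that the sample complexity is $\Theta(\Psi/\varepsilon^2+1/\varepsilon)$ at every attainable distance $\varepsilon\le 1/4$. The optimal test runs in linear time. We also obtain tight bounds for monotone truncations, which are strictly easier to detect than general tilts when $\varepsilon$ is superpolynomially small.

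## 1 Introduction

Data often pass through a selection step that favors large feature values. If the features are independent before selection, with joint law $\mu$, then the observed law has a coordinate-wise non-decreasing density with respect to $\mu$. We call such a law a *monotone tilt* of $\mu$. The selection rule may be arbitrarily complicated, and learning the tilted law can take exponentially many samples [16]. Detecting that selection has occurred is much cheaper.

Rubinfeld and Servedio [15] showed this for the uniform distribution on $\{0,1\}^n$. They gave a test with $\widetilde O(n/\varepsilon^2)$ samples, and a lower bound of $\Omega(n/\log^2 n)$ for constant $\varepsilon$. Adamaszek, Czumaj and Sohler [1] obtained $O(n/\varepsilon^2)$ and covered grids and $[0,1]^n$. These results leave open whether linearly many samples are necessary, how $n$ and $\varepsilon$ interact, and how the answer depends on $\mu$. We settle all three questions.

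### 1.1 Main contributions

Theorems 1 and 2 give matching upper and lower bounds for each product distribution $\mu$ separately. At error probability $\delta$, the sample complexity is

$$\Theta\Big(\Big(\frac{\Psi(\mu)}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac1\delta\Big)$$

in the parameter range of Theorem 2. The effective dimension $\Psi(\mu)$ depends only on the mass of the largest atom of each marginal (Definition 3). The table lists some of its values.

| Null distribution $\mu$ | Order of $\Psi(\mu)$ |
|---|---|
| Uniform on $\{1,\dots,k\}^n$, $k\ge2$ | $n/\log^2 n$ |
| Continuous marginals, such as uniform or Gaussian | $n/\log^2 n$ |
| $\mathrm{Bernoulli}(p)^{\otimes n}$, $1/n\le p\le 1/2$ | $np\,\log^2(1/p)/\log^2 n$ |
| $\mathrm{Bernoulli}(p)^{\otimes n}$, $p<1/n$ | $np$ |

To our knowledge, Theorem 1 gives the first test with $o(n)$ samples on the cube, and Theorem 2 gives the first lower bound with the correct joint dependence on $n$ and $\varepsilon$.

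Theorem 3 concerns marginals with no atom of mass above $1/2$. It extends the characterization to $\varepsilon$ close to $1$. It also gives the optimal rate when the alternative is $\mu$ conditioned on an increasing set.

## 2 Related work

### 2.1 Testing monotone and truncated distributions

The tests of [1, 15] estimate the expected sum of the coordinates. This statistic cannot give a sublinear rate: on $\{-1,1\}^n$, the density $1+2\varepsilon x_1$ shifts its mean by only $2\varepsilon$, while its variance is $n$. We show that every tilt either has one visibly biased coordinate or shifts a suitable global statistic by an additional logarithmic factor.

With subcube conditioning, uniformity of a monotone distribution has query complexity $\widetilde\Theta(\sqrt n/\varepsilon^2)$ [4]. That paper and the recent work [12] on unate distributions record the ordinary sample complexity up to logarithmic factors. Learning and tolerant testing are studied in [16]. Truncation by convex sets and by low-degree polynomial thresholds is studied in [6] and [5]. Our bounds are optimal for each null distribution, in the sense of Valiant and Valiant [20], whose alternatives are unrestricted.

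### 2.2 Influence and correlation inequalities

Our upper bound rests on the Kahn–Kalai–Linial theorem [10], in the form due to Talagrand [18]. Passing to general product spaces through binary digits goes back to [3], and Keller [11] expressed the result through entropy-weighted influences. Lemma 4 is a capped version of that inequality. The cap is needed for marginals that are nearly deterministic. Integrating an influence bound along a path of measures is the sharp-threshold method of [7, 17, 18].

Our lower bound uses random monotone DNFs, as in [19], and is related to the random subcubes of [15]. We combine them with the second-moment method [8] and with Newman's way of comparing covariances of increasing functions [14].

## 3 Testing framework

### 3.1 Mathematical model

*Notation:* "Increasing" means non-decreasing in each coordinate, and all sets and functions are Borel. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For a probability measure $\pi$, put $v_\pi(A)=\pi(A)(1-\pi(A))$.

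Fix a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_n$ on $\mathbb R^n$.

**Definition 1 (Tilts and truncations).** A *monotone tilt* of $\mu$ is a probability measure $P=f\mu$ with $f:\mathbb R^n\to[0,\infty]$ increasing. It is a *monotone truncation* if $f=1_A/\mu(A)$ for an increasing set $A$.

**Definition 2 (Sample complexity).** $N_{\rm tilt}(\mu,\varepsilon,\delta)$ is the least number of IID samples with which a test can accept $\mu$ and reject every monotone tilt $P$ with $d_{TV}(P,\mu)\ge\varepsilon$, each with probability at least $1-\delta$. We define $N_{\rm trunc}$ in the same way, with truncations in place of tilts.

**Definition 3 (Effective dimension).** Let $q_i=1-\max_a\mu_i(\{a\})$, and discard the coordinates with $q_i=0$. For an integer $L\ge1$, put

$$S=\sum_i q_i,\qquad \lambda_i=\min\{L,\log_2(2/q_i)\},\qquad \sigma^2=\sum_i q_i\lambda_i^2 .$$

The *effective dimension* $\Psi=\Psi(\mu)$ is the value of $\sigma^2/L^2$ at $L=L_0:=\lceil\log_2(4+S)\rceil$.

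Since $1\le\lambda_i\le L$, we have

$$S/L_0^2\le\Psi\le S. \tag{1}$$

### 3.2 Scores and test statistics

Fix an integer $L\ge1$. For $u\in[0,1]$ and $w\in[0,1/2]$, let

$$s(u)=\sum_{j=1}^L\big(1\{u>1-2^{-j}\}-1\{u<2^{-j}\}\big),\qquad r(u)=\operatorname{sign}(u-\tfrac12),\qquad h(w)=\sum_{j=1}^L\min\{w,2^{-j}\}.$$

Let $F_i$ be the distribution function of $\mu_i$. Define $s_i(x_i)$ as the average of $s$ over $[F_i(x_i-),F_i(x_i)]$, or as $s(F_i(x_i))$ if this interval is a point. Define $r_i$ from $r$ in the same way.

**Lemma 1 (Properties of the scores).**

(i) The functions $s_i$ and $r_i$ are increasing and have mean zero under $\mu_i$. Moreover, $|s_i|\le L$ and $|r_i|\le1$.

(ii) If $B\subseteq\mathbb R$ is increasing and $w=\min\{\mu_i(B),1-\mu_i(B)\}$, then $\mathbb E_{\mu_i}[s_i1_B]=h(w)$ and $\mathbb E_{\mu_i}[r_i1_B]=w$.

(iii) $\mathbb E_{\mu_i}s_i^2\le18q_i\lambda_i^2$ and $\mathbb E_{\mu_i}r_i^2\le2q_i$.

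The proof is in Appendix A. Now put $\theta=1/(2L+5\sigma)$, and for $0\le t\le\theta$ define

$$\varphi_t(x)=\prod_{i=1}^n\big(1-t\,s_i(x_i)\big),\qquad \nu_t=\varphi_t\,\mu .$$

Each factor lies in $[1/2,3/2]$ and has mean one. Thus $\nu_t$ is a product probability measure, and $\varphi_t$ is positive, bounded and decreasing. By Lemma 1(iii),

$$\mathbb E_\mu\varphi_t^2\le e^{18\theta^2\sigma^2}\le\min\{e,\;1+36\theta^2\sigma^2\}. \tag{2}$$

We use two tests. The **product test** rejects if the empirical mean of $\varphi_\theta$ is too small. The **coordinate test** rejects if the empirical mean of some $r_i$ is too large. On $N$ samples, each takes $O(nN)$ score evaluations and arithmetic operations.

## 4 Theoretical results

### 4.1 Upper bound for every product distribution

**Theorem 1 (Upper bound).** For every product distribution $\mu$, every $0<\varepsilon<1$ and every $0<\delta\le1/3$,

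$$N_{\rm tilt}(\mu,\varepsilon,\delta)\lesssim\Big(\frac{\Psi}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac1\delta .$$

No boundedness or moment condition is imposed on the density. Besides the Efron–Stein inequality [2, Theorem 3.1], the proof uses the following two known results.

**Lemma 2 (Harris inequality [2, Theorem 2.15]).** Let $\pi$ be a product probability measure. If $g$ and $g'$ are increasing, $g$ is integrable and $g'$ is bounded, then $\operatorname{Cov}_\pi(g,g')\ge0$.

**Corollary 1.** If $P$ is a monotone tilt of $\mu$ and $g$ is bounded and decreasing, then $\mathbb E_Pg\le\mathbb E_\mu g$.

This follows by applying Lemma 2 to $f$ and $-g$. For identically distributed coordinates, this reweighted form appears as Corollary 1 of [9]. We use it to bound the variance of our statistic under every alternative.

**Lemma 3 (Talagrand [18, Theorem 1.5]).** Let $g$ be a real function of finitely many independent fair bits. Let $D_kg=(g-g\circ\mathrm{flip}_k)/2$, where $\mathrm{flip}_k$ flips bit $k$. Then

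$$\operatorname{Var}g\lesssim\sum_{k:\,D_kg\neq0}\frac{\|D_kg\|_2^2}{\log\big(e\|D_kg\|_2/\|D_kg\|_1\big)} .$$

Let $\pi$ be a product probability measure and $A$ an increasing set. Let $u_i=u_i(x_{-i})$ be the $\pi_i$-measure of the fiber $\{x_i:x\in A\}$, and put

$$w_i^\pi=\min\{u_i,1-u_i\},\qquad J_i^\pi(A)=\mathbb E_\pi w_i^\pi,\qquad J^\pi(A)=\max_iJ_i^\pi(A).$$

We omit the superscript when $\pi=\mu$. By Lemma 1(ii) and the definition of $w_i$,

$$0\le J_i(A)=\mathbb E_\mu[r_i1_A]\le\min\{\mu(A),1-\mu(A)\}. \tag{3}$$

**Lemma 4 (Capped influence inequality).** There is an absolute constant $c_1>0$ such that

$$I^\pi(A):=\sum_i\mathbb E_\pi h(w_i^\pi)\ \ge\ c_1\,v_\pi(A)\min\Big\{L,\log\frac1{J^\pi(A)}\Big\}.$$

**Proof.** Compose with the quantile functions of the marginals. This preserves monotonicity and all quantities in the statement, so we may assume that $\pi$ is uniform on $(0,1)^n$. Every fiber of $A$ is then an upper interval. Let $g$ be the conditional expectation of $1_A$ given the first $L$ binary digits of each coordinate.

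Given these digits, the coordinates remain independent. The Efron–Stein inequality therefore gives

$$v_\pi(A)-\operatorname{Var}g\le\sum_i\mathbb E\operatorname{Var}\big(1_A\mid x_{-i},\text{ first $L$ digits of }x_i\big).$$

On a fiber in direction $i$, only the dyadic cell containing the endpoint of the fiber contributes. If the endpoint splits this cell into lengths $a$ and $b$, the contribution is $ab/(a+b)\le\min\{w_i^\pi,2^{-L}\}\le h(w_i^\pi)/L$. Hence

$$v_\pi(A)-\operatorname{Var}g\le I^\pi(A)/L. \tag{4}$$

Flipping digit $j$ of $x_i$ preserves measure and moves $x_i$ by $2^{-j}$. On a given fiber, it changes $1_A$ with probability at most $2\min\{w_i^\pi,2^{-j}\}$. The flip commutes with the conditional expectation, so

$$\|D_{ij}g\|_1\le\mathbb E\min\{w_i^\pi,2^{-j}\}\le J^\pi(A),\qquad \sum_{i,j}\|D_{ij}g\|_1\le I^\pi(A).$$

We also have $\|D_{ij}g\|_2^2\le\|D_{ij}g\|_1$, and $a\mapsto a^2/\log(ea/b)$ is increasing for $a\ge b$. Each summand in Lemma 3 is therefore at most

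$$\frac{\|D_{ij}g\|_1}{\log\big(e\|D_{ij}g\|_1^{-1/2}\big)}\le\frac{2\|D_{ij}g\|_1}{\log(1/J^\pi(A))}.$$

Thus $\operatorname{Var}g\lesssim I^\pi(A)/\log(1/J^\pi(A))$. Adding (4) completes the proof. ∎

For $0<\tau\le1/2$, write $M=\min\{L,\log(1/\tau)\}$.

**Lemma 5 (Loss of mass along the path $\nu_t$).** For every increasing set $A$, the map $t\mapsto\nu_t(A)$ is non-increasing. If $J(A)\le\tau$, then

$$\mu(A)-\nu_\theta(A)\ge c_2\,\theta M\,v_\mu(A),\qquad c_2:=\min\{1,c_1/12\}.$$

**Proof.** The marginal densities of $\nu_t$ with respect to $\mu$ are at most $3/2$. Hence $w_i^{\nu_t}\le\frac32w_i$ and $h(w_i^{\nu_t})\le\frac32h(w_i)$. Differentiating the product $\varphi_t$ and using Lemma 1(ii), we get

$$-\frac{d}{dt}\nu_t(A)=\sum_i\mathbb E_{\nu_t}h(w_i)\ge\frac23I^{\nu_t}(A)\ge0. \tag{5}$$

Now suppose that $J(A)\le\tau$. By Cauchy–Schwarz, (2) and $w_i\le1/2$,

$$J_i^{\nu_t}(A)\le\tfrac32\,\mathbb E_\mu[\varphi_tw_i]\le\tfrac32\sqrt{e\tau/2}\le2\sqrt\tau .$$

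It follows that $J^{\nu_t}(A)\le\min\{1/2,2\sqrt\tau\}\le\tau^{1/4}$.

If $\mu(A)-\nu_\theta(A)\ge v_\mu(A)/2$, the claim holds because $\theta M\le1/2$. Otherwise $v_{\nu_t}(A)\ge v_\mu(A)/2$ for all $t\le\theta$, since $u(1-u)$ is 1-Lipschitz on $[0,1]$. Lemma 4 then bounds (5) below by $\frac23c_1\cdot\frac12v_\mu(A)\cdot\frac14M$. Integrating over $[0,\theta]$ proves the claim. ∎

For a tilt $P=f\mu$, let $A_y=\{f>y\}$. These sets are increasing and nested, and $f=\int_0^\infty1_{A_y}\,dy$. Call a level $y$ *good* if $J(A_y)\le\tau$, and *bad* otherwise.

**Lemma 6 (The product test).** Let $a>0$ and $\Delta=c_2\theta Ma$. Reject when the empirical mean of $\varphi_\theta$ is at most $1-\Delta/2$. For a sufficiently large absolute constant $C$, suppose that

$$N\ge C\Big(\frac{\sigma^2}{a^2M^2}+\frac{\sigma+L}{aM}\Big).$$

Then the test errs with probability at most $1/10$ under $\mu$, and also under every monotone tilt with $\int_{\rm good}v_\mu(A_y)\,dy\ge a$.

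**Proof.** Let $P$ be such a tilt and put $D=1-\mathbb E_P\varphi_\theta$. We have

$$D=\int_0^\infty\big(\mu(A_y)-\nu_\theta(A_y)\big)\,dy\ge\Delta, \tag{6}$$

$$\operatorname{Var}_P\varphi_\theta\le\mathbb E_\mu\varphi_\theta^2-(1-D)^2\le36\theta^2\sigma^2+2D. \tag{7}$$

Line (6) follows from Fubini's theorem and Lemma 5. Line (7) uses Corollary 1 for the decreasing function $\varphi_\theta^2$, followed by (2).

Acceptance under $P$ requires a deviation of at least $D/2$ from the mean. By Chebyshev's inequality, its probability is at most

$$\frac{144\theta^2\sigma^2}{N\Delta^2}+\frac8{N\Delta}.$$

Under $\mu$, the mean is $1$ and the first term alone bounds the probability of rejection. Substituting $\Delta$ and $\theta$ gives the result. ∎

**Proof of Theorem 1.** It suffices to achieve error $1/5$ and take a majority over $O(\log(1/\delta))$ repetitions. Set $L=L_0$. Every alternative satisfies

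$$\varepsilon\le\tfrac12\mathbb E_\mu|f-1|\le\tfrac12\int_0^\infty\mathbb E_\mu\big|1_{A_y}-\mu(A_y)\big|\,dy=\int_0^\infty v_\mu(A_y)\,dy. \tag{8}$$

Take $\tau=\frac12\max\{1,S\}^{-1/16}$, so that $M\asymp L_0$. Run the product test with $a=\varepsilon/2$. The number of samples it needs is of order

$$\frac{\Psi}{\varepsilon^2}+\frac{\sqrt\Psi+1}{\varepsilon}\lesssim\frac\Psi{\varepsilon^2}+\frac1\varepsilon .$$

If $S\le1$, then $\tau=1/2$ and all levels are good, so (8) finishes the proof. Assume from now on that $S>1$.

*Bad levels force a biased coordinate.* By (3),

$$m_i:=\mathbb E_Pr_i=\int_0^\infty J_i(A_y)\,dy.$$

Partition $[0,1]$ into at most $3/\tau$ intervals of length at most $\tau/2$. Group the levels $y$ according to the interval containing $\mu(A_y)$. Because the sets are nested, two sets from the same group differ by a set of measure at most $\tau/2$. By (3) and $|r_i|\le1$, their values of $J_i$ also differ by at most $\tau/2$.

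Suppose that a group contains a bad level. Then there is a single coordinate $i$ with $J_i(A_y)\ge\tau/2$ throughout the group, so the group has Lebesgue measure at most $2m_i/\tau$. Since $v_\mu\le1/4$,

$$\int_{\rm bad}v_\mu(A_y)\,dy\le\frac{3}{2\tau^2}\max_im_i. \tag{9}$$

Put $b=\varepsilon\tau^2/3$. By (8) and (9), either Lemma 6 applies with $a=\varepsilon/2$, or $m_i\ge b$ for some $i$.

*Detecting a biased coordinate.* Let $\hat m_i$ be the empirical mean of $r_i$. The coordinate test rejects if $\max_i\hat m_i\ge b/2$. If some $m_i\ge b$, Chebyshev's inequality shows that it accepts with probability at most $4/(Nb^2)$. Under $\mu$, Lemma 1 gives

$$\mathbb E\,\hat m_i^4\le\frac{N\,\mathbb Er_i^4+3N^2(\mathbb Er_i^2)^2}{N^4}\le\frac{8q_i}{N^2}.$$

By Markov's inequality and a union bound, the test rejects $\mu$ with probability at most $128S/(N^2b^4)$. Both errors are at most $1/10$ with a sample size of order

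$$\frac{\sqrt S}{b^2}\asymp\frac{S^{3/4}}{\varepsilon^2}\lesssim\frac{S}{L_0^2\,\varepsilon^2}\le\frac{\Psi}{\varepsilon^2},$$

where the last step is (1). Rejecting when either test rejects gives error at most $1/5$. ∎

### 4.2 Matching lower bound

**Theorem 2 (Lower bound).** Let $0<\varepsilon\le1/4$ and $e^{-(4+S)^2}\le\delta\le1/3$. Suppose that some monotone tilt of $\mu$ is at distance at least $\varepsilon$ from $\mu$. Then

$$N_{\rm tilt}(\mu,\varepsilon,\delta)\gtrsim\Big(\frac{\Psi}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac1\delta .$$

The existence assumption only excludes an empty set of alternatives. The main step is to construct a random increasing set whose independent copies are nearly uncorrelated.

**Lemma 7 (Nearly uncorrelated increasing sets).** Let $0<\beta\le1$ and $K\ge200/\beta$. Let $\pi$ be the law of independent bits $z_1,\dots,z_m$ with means $p_j\in[1/K,3/4]$. Put

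$$V=\sum_jp_j\log^2(1/p_j),\qquad\xi=\frac{\log^2K}{V},$$

and assume that $\xi\le10^{-4}$. There is a random increasing set $B\subseteq\{0,1\}^m$ with the following properties.

(i) With probability at least $1/2$, we have $\beta/3\le\pi(B)\le\min\{3/4,2\beta\}$.

(ii) If $B'$ is an independent copy of $B$ and $0\le t\le\sqrt K/4$, then

$$\mathbb E\exp\big(t\operatorname{Cov}_\pi(1_B,1_{B'})\big)\le\exp(280\,t\beta^2\xi).$$

**Proof.** Put $\ell_j=\log(1/p_j)\le\log K$ and $a_j=8p_j\ell_j\log K/V\le8\xi$. Let $\omega$ be the law of a set $T\subseteq\{1,\dots,m\}$ that contains each $j$ independently with probability $a_j$. Write

$$\chi_T=\prod_{j\in T}z_j,\qquad p_T=\prod_{j\in T}p_j,\qquad\mathcal T=\{T:p_T\le1/K\}.$$

Under $\omega$, the sum $\sum_{j\in T}\ell_j$ has mean $8\log K$ and variance at most $8\log^2K$. Chebyshev's inequality gives $\omega(\mathcal T)\ge1-8/49\ge4/5$.

Let $\Lambda_T=\beta\omega(T)/p_T$. Select each $T\in\mathcal T$ independently with probability $1-e^{-\Lambda_T}\le\Lambda_T$. Let $B$ be the set of points at which $\chi_T=1$ for some selected $T$. With $G=\sum_{T\in\mathcal T}\Lambda_T\chi_T$, we have

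$$\Pr(z\notin B)=e^{-G(z)},\qquad 4\beta/5\le\mathbb E_\pi G\le\beta.$$

By Lemma 2, all covariances between the functions $\chi_T$ are non-negative. Extending the sum in $G$ to all $T$ can therefore only increase its variance. The extended sum is $\beta\prod_j(1-a_j+a_jz_j/p_j)$, and $\sum_ja_j^2/p_j=64\xi$. Hence

$$\operatorname{Var}_\pi G\le\beta^2(e^{64\xi}-1)\le70\beta^2\xi,\qquad\|G\|_2\le2. \tag{10}$$

*Proof of (i).* We have $\mathbb E\,\pi(B)=\mathbb E_\pi(1-e^{-G})$. By Jensen's inequality, this is at most $1-e^{-\beta}$. By (10), it is at least

$$\mathbb E_\pi G-\tfrac12\mathbb E_\pi G^2\ge0.8\beta-0.32\beta^2-35\beta^2\xi\ge0.47\beta.$$

Changing the selection of one set $T$ changes $\pi(B)$ by at most $p_T$. The Efron–Stein inequality gives $\operatorname{Var}\pi(B)\le\sum_{T\in\mathcal T}\Lambda_Tp_T^2\le\beta/K$. Thus $\pi(B)$ is within $\beta/10$ of its mean with probability at least $1-100/(\beta K)\ge1/2$. This proves (i).

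*Proof of (ii).* Let $Z$ be the sum of $\chi_T$ over the selected sets. The function $Z-1_B=(Z-1)_+$ is increasing. For any fixed increasing $g$, Lemma 2 therefore gives

$$\operatorname{Cov}_\pi(1_B,g)\le\sum_{T\text{ selected}}c_T,\qquad c_T:=\operatorname{Cov}_\pi(\chi_T,g)\in\big[0,\|g\|_2/\sqrt K\big].$$

Suppose that $t\|g\|_2\le\sqrt K$. Independence of the selections and the bound $e^x-1\le2x$ on $[0,1]$ yield

$$\mathbb E\,e^{t\operatorname{Cov}_\pi(1_B,g)}\le\prod_{T\in\mathcal T}(1+2t\Lambda_Tc_T)\le e^{2t\operatorname{Cov}_\pi(G,g)}. \tag{11}$$

First apply (11) conditionally on $B'$, with $g=1_{B'}$. Then apply it to $B'$, with $g=G$ and $2t$ in place of $t$. Both applications are valid because $t\le\sqrt K/4$ and $\|G\|_2\le2$. The resulting bound is $\exp(4t\operatorname{Var}_\pi G)$, and (10) proves (ii). ∎

**Corollary 2.** In Lemma 7, suppose that the bits are functions of $x$ and have law $\pi$ under $\mu$. Suppose that each set $B$ satisfying the bounds in (i) is assigned a probability density $f_B$, and that for every pair of such sets,

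$$\mathbb E_\mu[f_Bf_{B'}]\le1+\gamma\operatorname{Cov}_\pi(1_B,1_{B'}).$$

Then every test that distinguishes $\mu$ from all the measures $f_B\mu$ with error $\delta\le1/100$ uses

$$N\ge\frac1\gamma\min\Big\{\frac{\sqrt K}4,\ \frac{\log(1/\delta)}{560\,\beta^2\xi}\Big\}.$$

**Proof.** We may assume that $N\gamma\le\sqrt K/4$. Let $Q$ be the average of $(f_B\mu)^{\otimes N}$ over $B$, conditioned on the event in (i). By Lemma 7,

$$\mathbb E_{\mu^{\otimes N}}\Big(\frac{dQ}{d\mu^{\otimes N}}\Big)^2\le4\,\mathbb E\,e^{N\gamma\operatorname{Cov}_\pi(1_B,1_{B'})}\le4e^{280N\gamma\beta^2\xi}.$$

The test rejects with probability at most $\delta$ under $\mu^{\otimes N}$ and at least $1-\delta$ under $Q$. Cauchy–Schwarz gives $(1-\delta)^2\le4\delta e^{280N\gamma\beta^2\xi}$. The claim follows because $(1-\delta)^2/(4\delta)\ge\delta^{-1/2}$. ∎

**Proof of Theorem 2.** A constant number of repetitions reduces error $1/3$ to $1/100$, so we may assume that $\delta\le1/100$. Set $L=L_0$.

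*The term $1/\varepsilon$.* Mixing an alternative with $\mu$ gives a monotone tilt at distance exactly $\varepsilon$. Its $N$ samples can be coupled to agree with $N$ samples from $\mu$ with probability $(1-\varepsilon)^N$. Hence $(1-\varepsilon)^N\le2\delta$, and $N\gtrsim\varepsilon^{-1}\log(1/\delta)$.

*Extracting bits.* Fix a median $k_i$ of each $\mu_i$. Let $E_i$ be the more probable of $\{x_i>k_i\}$ and $\{x_i<k_i\}$, and let $\rho_i$ be its probability. Then

$$q_i/2\le\rho_i\le\min\{q_i,1/2\}. \tag{12}$$

For the upper bound, note that the largest atom is the unique median when $q_i<1/2$. Divide the coordinates into two classes according to whether $E_i$ is increasing or decreasing.

For an increasing or decreasing set $B\subseteq\mathbb R^n$ with $\varepsilon\le\mu(B)\le1-\varepsilon$, define

$$f_B=1\pm\varepsilon\,\frac{1_B-\mu(B)}{v_\mu(B)}, \tag{13}$$

with the plus sign for increasing sets and the minus sign for decreasing sets. This is a non-negative increasing density, and $d_{TV}(f_B\mu,\mu)=\varepsilon$.

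*The case $S\ge S_0$, for a large absolute constant $S_0$.* By (12), one class satisfies $\sum\rho_i\lambda_i^2\ge\sigma^2/4$. Keep only that class. If $\rho_i\ge2^{-L}$, use $1_{E_i}$ as a bit. Since $\log(1/\rho_i)\gtrsim\lambda_i$, this bit contributes $\gtrsim\rho_i\lambda_i^2$ to $V$.

Greedily combine the remaining coordinates into disjoint groups with $2^{-L}\le\sum\rho_i<2^{1-L}$. Discard a remainder of total mass below $2^{-L}$. For each group, use the indicator of $\bigcup E_i$ as a bit. Its mean lies between $\frac12\sum\rho_i$ and $\sum\rho_i$, so it contributes $\gtrsim L^2\sum\rho_i\ge\sum\rho_i\lambda_i^2$ to $V$.

The discarded coordinates account for at most $2^{-L}L^2\le2$ of the sum $\sum\rho_i\lambda_i^2$. Since $\sigma^2\ge S\ge S_0$, we obtain $V\gtrsim\sigma^2$. The bits are independent, their means lie in $[2^{-L-1},1/2]$, and they are either all increasing or all decreasing in $x$.

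Apply Lemma 7 with $\beta=1$ and $K=2^{6L}$. By (1), we have $\xi\lesssim1/\Psi\le L^2/S$, so $\xi\le10^{-4}$ when $S_0$ is large enough. Regard $B$ as a subset of $\mathbb R^n$. When $1/3\le\mu(B)\le3/4$, the density (13) is defined and $v_\mu(B)\ge3/16$. Corollary 2 applies with $\gamma=29\varepsilon^2$. Finally, $\sqrt K\ge(4+S)^3\ge\Psi\log(1/\delta)$, so

$$N\gtrsim\frac{\Psi}{\varepsilon^2}\log\frac1\delta. \tag{14}$$

*The case $S<S_0$.* One class satisfies $\sum\rho_i\ge S/4$. Add its events to a union $B$ one at a time, stopping when $\mu(B)$ exceeds $1/2$ or the class is exhausted. Then

$$S\lesssim\min\{1/2,1-e^{-S/4}\}\le\mu(B)\le3/4.$$

If $\varepsilon>\mu(B)$, then $\Psi/\varepsilon^2\le S/\varepsilon^2\lesssim1/\varepsilon$, and the first part of the proof suffices. Otherwise, use the single alternative (13). It satisfies $\mathbb E_\mu f_B^2\le1+4\varepsilon^2/\mu(B)$, so Cauchy–Schwarz gives $(1-\delta)^2\le\delta e^{4N\varepsilon^2/\mu(B)}$. Since $\mu(B)\gtrsim S\ge\Psi$, this again proves (14). ∎

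**Remark 1.** Some lower limit on $\delta$ is necessary in Theorem 2. On the cube, the empirical distribution gives a test with $O((2^n+\log(1/\delta))/\varepsilon^2)$ samples. For large $n$ and sufficiently small $\delta$, this is below the stated rate.

### 4.3 Large distances and monotone truncations

**Theorem 3 (Marginals without a dominant atom).** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $q_i\ge1/2$ for all $i$, and let $e^{-n}\le\delta\le1/3$.

(a) If $0<\varepsilon\le1-e^{-c_0\sqrt n}$, then

$$N_{\rm tilt}(\mu,\varepsilon,\delta)\asymp\frac{n\log(1/\delta)}{\varepsilon^2\log^2\frac{n}{1-\varepsilon}}.$$

(b) If, in addition, $\varepsilon\ge e^{-c_0\sqrt n}$, then

$$N_{\rm trunc}(\mu,\varepsilon,\delta)\asymp\frac{n\log(1/\delta)}{\varepsilon^2\log^2\frac{n}{\varepsilon(1-\varepsilon)}}.$$

**Proof.** Here $1\le\lambda_i\le2$. Thus $\sigma^2\asymp n$ for every $L$, and $\Psi\asymp n/\log^2n$. For the upper bounds, it again suffices to achieve error below $1/3$.

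*Upper bound in (a).* Put $\eta=1-\varepsilon$. If $\eta\ge1/n$, use Theorem 1. Otherwise, take $L=\lceil\log_2(1/\eta)\rceil$ and $\tau=\eta$, so that $M\asymp L\asymp\log(n/\eta)$.

Every alternative has $\mathbb E_\mu\min\{f,1\}\le\eta$. For $y\ge1$, this gives $\mu(A_y)\le\eta$, so the level $y$ is good by (3). Moreover,

$$\int_1^\infty v_\mu(A_y)\,dy\ge(1-\eta)\,\mathbb E_\mu(f-1)_+\ge(1-\eta)^2\ge\tfrac14 .$$

Since $L\lesssim\sqrt n$, Lemma 6 with $a=1/4$ needs $O(n/L^2)$ samples.

*Upper bound in (b).* If $\varepsilon\ge1/n$, use (a). Otherwise, first run the test from the proof of Theorem 1 at distance $\sqrt\varepsilon$. It has error $1/5$ and needs $O(n/\varepsilon)$ samples, which is within the claimed bound.

It remains to detect truncations with $\varepsilon\le1-\mu(A)\le\sqrt\varepsilon$. Take $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\tau=\sqrt\varepsilon$, so that $M\asymp L\asymp\log(n/\varepsilon)$. All levels are good by (3), and $\int v_\mu(A_y)\,dy=1-\mu(A)\ge\varepsilon$. Since $L\lesssim\sqrt n$, Lemma 6 with $a=\varepsilon$ needs $O(n/(\varepsilon^2L^2))$ samples. Rejecting when either test rejects gives error at most $3/10$.

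*Lower bounds.* As before, assume that $\delta\le1/100$. By (12), the events $E_i$ and their complements have probabilities in $[1/4,3/4]$. They supply $n$ independent increasing bits, or $n$ independent decreasing bits, with $V\asymp n$. Conditioning on one of the increasing events gives a tilt at distance at least $1/4$. Theorem 2 therefore proves (a) for $\varepsilon\le1/4$.

For the remaining cases, apply Lemma 7 with $K=(n/\beta)^6$, where $\beta\ge\frac12e^{-c_0\sqrt n}$ is chosen below. Then $\xi\asymp\log^2(n/\beta)/n$, which is at most $10^{-4}$ for small $c_0$ and large $n_0$. Since $\log(1/\delta)\le n$, Corollary 2 gives

$$N\gtrsim\frac{n\log(1/\delta)}{\gamma\beta^2\log^2(n/\beta)}. \tag{15}$$

If $\varepsilon\le1/4$, take $\beta=3\varepsilon$, use decreasing bits, and truncate to the complement of $B$. This is a monotone truncation at distance $\mu(B)\ge\varepsilon$. Since $\mu(B)\le3/4$, we may take $\gamma=16$. Then (15) proves (b).

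If $\varepsilon>1/4$, take $\beta=(1-\varepsilon)/2$, use increasing bits, and truncate to $B$. The distance is $1-\mu(B)\ge1-2\beta=\varepsilon$. Since $\mu(B)\ge\beta/3$, we may take $\gamma=9/\beta^2$. Then (15) proves both (a) and (b). ∎

## 5 Conclusion and open questions

Testing uniformity of a monotone distribution takes $\Theta(n/(\varepsilon^2\log^2n))$ samples for $\varepsilon\le1-1/n$. For a general product distribution and an attainable distance $\varepsilon\le1/4$, the largest atoms of the marginals determine the optimal rate.

We have not determined the leading constant. Our upper bound inherits an unoptimized constant from the influence inequality (see [13] for background). The truncation problem also remains open for marginals with a dominant atom. There, the side of the atom on which the remaining mass lies may matter, because a truncation can only remove a decreasing set. Finally, Corollary 1 holds for every positively associated null distribution, and it is natural to ask which dependent nulls admit the same logarithmic saving.

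## Appendix A. Proof of Lemma 1

Represent $X_i\sim\mu_i$ as the quantile function evaluated at a uniform variable $U$. Then $s_i(X_i)=\mathbb E[s(U)\mid X_i]$ and $r_i(X_i)=\mathbb E[r(U)\mid X_i]$.

(i) The functions $s$ and $r$ are increasing, have mean zero, and are bounded in absolute value by $L$ and $1$. Averaging over the ordered intervals $[F_i(x-),F_i(x)]$ preserves these properties.

(ii) Put $u=\mu_i(B)$. Up to a null set, $\{X_i\in B\}=\{U>1-u\}$. For $a\le1/2$,

$$\int_{1-u}^1\big(1\{y>1-a\}-1\{y<a\}\big)\,dy=\min\{u,1-u,a\}.$$

Summing over $a=2^{-1},\dots,2^{-L}$ gives the identity for $s_i$. Taking $a=1/2$ gives the identity for $r_i$.

(iii) We have $|s(u)|\le\min\{L,\log_2(1/\min\{u,1-u\})\}$. For every set $E\subseteq(0,1)$ of measure $q$, it follows that

$$\int_Es^2\le\min\Big\{qL^2,\ 2\int_0^{q/2}\log_2^2(1/u)\,du\Big\}\le9q\min\{L,\log_2(2/q)\}^2.$$

If $q_i\ge1/2$, Jensen's inequality gives $\mathbb Es_i^2\le\int_0^1s^2\le9\le18q_i\lambda_i^2$.

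If $q_i<1/2$, let $E$ be the set of values of $U$ not mapped to the largest atom. It has measure $q_i$. Since $s$ has mean zero, the value of $s_i$ at that atom is $-\int_Es/(1-q_i)$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb Es_i^2\le\int_Es^2+\frac{(\int_Es)^2}{1-q_i}\le2\int_Es^2\le18q_i\lambda_i^2.$$

The same two cases, with $r^2\le1$, give $\mathbb Er_i^2\le2q_i$. ∎

## References

[1] M. Adamaszek, A. Czumaj and C. Sohler. Testing monotone continuous distributions on high-dimensional real cubes. In *SODA*, 2010.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[3] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77, 1992.

[4] D. Chakrabarty, X. Chen, S. Ristic, C. Seshadhri and E. Waingarten. Monotonicity testing of high-dimensional distributions with subcube conditioning. arXiv:2502.16355, 2025.

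[5] A. De, H. Li, S. Nadimpalli and R. A. Servedio. Detecting low-degree truncation. In *STOC*, 2024.

[6] A. De, S. Nadimpalli and R. A. Servedio. Testing convex truncation. In *SODA*, 2023.

[7] E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proceedings of the American Mathematical Society*, 124, 1996.

[8] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] R. Jiang, T. Nguyen, S. Aeron and P. Ishwar. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.

[10] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

[11] N. Keller. On the influences of variables on Boolean functions in product spaces. *Combinatorics, Probability and Computing*, 20, 2011.

[12] D. Lee, S. Nadimpalli, M. Qiao and R. Rubinfeld. Testing unate distributions. arXiv:2607.01573, 2026.

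[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] C. M. Newman. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74, 1980.

[15] R. Rubinfeld and R. A. Servedio. Testing monotone high-dimensional distributions. *Random Structures & Algorithms*, 34, 2009. Preliminary version in *STOC*, 2005.

[16] R. Rubinfeld and A. Vasilyan. Monotone probability distributions over the Boolean cube can be learned with sublinear samples. In *ITCS*, 2020.

[17] L. Russo. An approximate zero-one law. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61, 1982.

[18] M. Talagrand. On Russo's approximate zero-one law. *Annals of Probability*, 22, 1994.

[19] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[20] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46, 2017.
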